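# A Short Proof of the Convex-Hull Theorem for Optimal Classification Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the junction-tree linear program (LP) of Tu and Fan (2026) describes the convex hull of the feasible classification trees of bounded depth. The configurations of each cluster are sorted lexicographically from the root down, and their weights are laid end to end on the unit interval. Every point of this interval then selects a feasible tree, and the given LP solution is the average of the selected trees. The proof needs no induction, no iterative decomposition, and no theorem on junction trees, network flows, or duality. It covers arbitrary depth, early stopping, and all ancestor-local requirements. It also simplifies tree recovery: in any optimal LP solution, the first positive-weight configurations of the clusters form an optimal tree.

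## 1 Introduction

A classification tree explains each prediction by a short sequence of tests. Greedy methods build such trees quickly but without a guarantee of optimality (Breiman et al., 1984), and finding an optimal tree is NP-hard (Hyafil and Rivest, 1976). Tu and Fan (2026) show that, at any prescribed depth, the problem can be solved by a single LP whose size is exponential in that depth.

Their main theorem rests on two facts. First, compatible local decisions assemble into a feasible tree. Second, every fractional LP solution is a mixture of feasible trees. The first fact is a direct check of the definitions. The second carries the polyhedral content, and it is the step that this paper simplifies.

### 1.1 Integral Formulations

Mixed-integer models of classification trees generally rely on branching to establish optimality (Bertsimas and Dunn, 2017). Organ et al. (2023) obtain an integral LP at depth two through total unimodularity. Tu and Fan (2026) treat every depth by covering the tree with a chain of overlapping clusters. Their proof traverses the chain to find one tree in the support of a feasible point. It then subtracts a multiple of that tree, rescales, checks that the remainder is feasible, and repeats on a smaller support. Applying the argument to an extreme point avoids the repetition, but still requires the traversal.

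General results on junction trees give other proofs. Consistent distributions on the clusters extend to a joint distribution (Vorob'ev, 1962). This distribution is a product of cluster marginals divided by separator marginals (Wainwright and Jordan, 2008), and it is verified by eliminating clusters one at a time. Kolman and Koutecký (2015) instead clear denominators and match integral partial solutions by induction over a tree decomposition.

Network flows provide a further route. If configurations are read as arcs between separator assignments, the LP describes unit flows in an acyclic network. Integrality then follows from flow decomposition or total unimodularity (Ahuja et al., 1993), or from dynamic-programming duality (Martin et al., 1990). Each of these routes places the main step inside the cited theorem.

### 1.2 Discussion

The preceding arguments allow arbitrary overlaps between neighboring clusters. At that level of generality, the choice in one cluster has to be adapted to the choices in the others (Remark 1). Classification trees have more structure: when clusters are listed from the root down, every overlap is an initial segment of both lists. We use this property to make the choices in all clusters separately.

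The device that we apply is well known. Teo and Sethuraman (1998) prove integrality of the stable-marriage polytope by arranging weights as ordered subintervals and cutting all rows at a common point. Their proof is the closest model for ours. In probability the device is the quantile coupling, and nested intervals indexed by prefixes are familiar from arithmetic coding (Witten et al., 1987). Cumulative sums play a similar role for planar flows, in a result of Postnikov proved by Mészáros et al. (2019).

Zuckerberg (2016) and Gupte et al. (2020) develop set representations into a general method for convex-hull proofs. Bärmann and Schneider (2022) apply that method to acyclic path polytopes, building unions of intervals recursively in topological order. In our setting, each set is a single interval given by a formula in the weights of one cluster. To our knowledge, this simplification has not been noted for the classification-tree LP.

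### 1.3 Proposed Approach and Contributions

We sort each cluster once and decompose an LP solution using partial sums. This gives two contributions.

First, we prove Theorem 1 of Tu and Fan (2026) in full. The traversal, subtraction, rescaling, and termination argument are replaced by one identity: a separator assignment occupies the same interval in both adjacent clusters. The model and the two routine checks, on assembling a tree and adding its costs, are due to Tu and Fan. We include both checks, so the proof depends on no cited result.

Second, we obtain explicit decomposition weights and a recovery rule that requires no coordination. Given any optimal LP solution, fractional or not, each cluster takes its first configuration of positive weight. These choices always fit together into an optimal tree.

Section 2 recalls the formulation, Section 3 presents the decomposition and the theorem, and Section 4 concludes. The Electronic Companion, which follows the references, contains the complete proofs.

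## 2 Junction-Tree Formulation

This section restates the model of Tu and Fan (2026), largely in their notation.

### 2.1 Problem Setup

The data are $n$ observations $(z_i,y_i)$, with $z_i\in\{0,1\}^F$ and labels in a finite set $\mathcal K$. Fix a depth $D\ge1$. A *position* is a binary string of length at most $D$. It is *terminal* if its length is $D$ and *internal* otherwise. The root is the empty string $\epsilon$, and an internal position $v$ has children $v0$ and $v1$. The *prefixes* of $v$ are thus $v$ and its ancestors.

A tree $T$ gives each position $v$ an action $T_v$. The actions are $\operatorname{split}(f)$ for a feature $f$, $\operatorname{predict}(k)$ for a class $k$, and the inactive action $\bot$. Three structural rules apply: the root is active, any other position is active exactly when its parent splits, and terminal positions do not split. At a split on $f$, observation $i$ moves from $v$ to the child obtained by appending $z_{if}$. It eventually reaches one prediction, whose class is written $T(z_i)$.

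Further requirements, such as minimum leaf support, may be imposed provided that they are *ancestor-local*. This means that each requirement is attached to a position $v$ and depends only on the data and the actions at the prefixes of $v$. The structural rules have this form as well. Let $\mathcal T$ be the set of trees meeting all rules and requirements. For split penalties $\lambda_{v,f}\ge0$, the problem is

$$
\mathrm{OPT}_D=\min_{T\in\mathcal T}J(T),\qquad
J(T)=\frac1n\sum_{i=1}^n\mathbf 1\{T(z_i)\ne y_i\}
+\sum_{(v,f):\,T_v=\operatorname{split}(f)}\lambda_{v,f}.
\tag{1}
$$

### 2.2 Junction-Tree Construction

For $q\in\mathcal Q=\{0,1\}^{D-1}$, define the *cluster*

$$
C_q=\{\text{prefixes of }q\}\cup\{q0,q1\}.
$$

Join lexicographically consecutive elements of $\mathcal Q$ to obtain a chain with edge set $E$. The *separator* of $e=\{q,r\}\in E$ is $S_e=C_q\cap C_r$, the set of common prefixes of $q$ and $r$. For $D=3$, the chain is $C_{00}-C_{01}-C_{10}-C_{11}$, with separators $\{\epsilon,0\}$, $\{\epsilon\}$, and $\{\epsilon,1\}$.

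**Definition 1 (Configurations and consistency).** The set $\Omega_q$ of *admissible configurations* consists of the assignments of actions to $C_q$ that meet all rules and requirements attached to positions of $C_q$. A family $(\omega_q)_{q\in\mathcal Q}$ with $\omega_q\in\Omega_q$ is *consistent* if $\omega_q|_{S_e}=\omega_r|_{S_e}$ for every edge $e=\{q,r\}$.

### 2.3 Configuration Formulation

The cost $\ell_v$ of a position is $\lambda_{v,f}$ if $v$ splits on $f$, and zero if $v$ is inactive. If $v$ predicts $k$, it is $1/n$ times the number of observations that reach $v$ with a label other than $k$. This cost depends only on the actions at the prefixes of $v$, so it can be evaluated in any cluster containing $v$. With $m_v\ge1$ denoting the number of such clusters, set

$$
c_q(\omega)=\sum_{v\in C_q}\frac{\ell_v(\omega)}{m_v}.
$$

For $e=\{q,r\}$, let $\Sigma_e$ collect the restrictions to $S_e$ of the configurations in $\Omega_q$ and $\Omega_r$. The junction-tree LP (JT-LP) minimizes $c(x)=\sum_q\sum_{\omega\in\Omega_q}c_q(\omega)x_{q\omega}$ over the set $P$ of vectors $x\ge0$ satisfying

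$$
\sum_{\omega\in\Omega_q}x_{q\omega}=1\qquad(q\in\mathcal Q),
\tag{2}
$$

$$
\sum_{\omega\in\Omega_q:\ \omega|_{S_e}=\sigma}x_{q\omega}
=\sum_{\omega\in\Omega_r:\ \omega|_{S_e}=\sigma}x_{r\omega}
\qquad(e=\{q,r\}\in E,\ \sigma\in\Sigma_e).
\tag{3}
$$

The integer program JT-IP also requires $x$ to be binary. A tree $T\in\mathcal T$ is encoded by the vector $x^T$ with $x^T_{q\omega}=\mathbf 1\{T|_{C_q}=\omega\}$.

## 3 Interval Decomposition

We first attach an interval to each LP variable and then derive the polyhedral properties from these intervals.

### 3.1 Interval Construction

Fix any total order on the actions. Write each configuration as a word by listing its actions from the root down, with $q0$ before $q1$. Write separator assignments from the root down as well, and let $\prec$ denote lexicographic order on words of equal length.

**Definition 2 (Configuration intervals).** For $x\in P$, $q\in\mathcal Q$, and $\omega\in\Omega_q$, let

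$$
U_{q\omega}=\Bigl[\ \sum_{\omega'\prec\omega}x_{q\omega'},\ \sum_{\omega'\preceq\omega}x_{q\omega'}\Bigr),
\tag{4}
$$

where $\omega'$ ranges over $\Omega_q$.

The interval $U_{q\omega}$ has length $x_{q\omega}$. By (2), the intervals of each cluster partition $[0,1)$. For $t\in[0,1)$, let $\omega_q(t)$ be the configuration of cluster $q$ whose interval contains $t$. Figure 1 shows an example.

```
  t    0        1/5       2/5       3/5       4/5        1
 C_00  |   abc   |   acb   |   acd   |        bac        |
 C_01  |   abd   |        acb        |   bac   |   bad   |
 C_10  |        abc        |   abd   |   bac   |   bca   |
 C_11  |             abd             |   bad   |   bcd   |
```

*Figure 1. Intervals of a fractional point for $D=3$. The letters $a<b<c<d$ are split actions, and terminal predictions are omitted. At every $t$, all four words share their first letter, the upper pair share two letters, and so do the lower pair.*

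**Proposition 1 (Alignment of the intervals).** *For every $x\in P$ and $t\in[0,1)$, the family $(\omega_q(t))_{q\in\mathcal Q}$ is consistent.*

Two neighboring clusters are both sorted first by their separator assignment, and (3) gives each assignment the same total length on both sides. Each assignment therefore covers the same interval in the two clusters. Electronic Companion EC.1.1 writes out this identity.

### 3.2 Polyhedral Properties

Proposition 1 associates a tree with every $t$, and averaging over $t$ returns $x$. The resulting statement is Theorem 1 of Tu and Fan (2026), with explicit weights and an explicit recovery rule added.

**Theorem 1 (Convex-hull representation).** *Suppose that all feasibility requirements are ancestor-local.*

*(i) The map $T\mapsto(T|_{C_q})_{q\in\mathcal Q}$ is a bijection from $\mathcal T$ onto the consistent families.*

*(ii) Every $x\in P$ is the convex combination*

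$$
x=\sum_{T\in\mathcal T}p_T\,x^T,\qquad
p_T=\operatorname{length}\Bigl(\,\bigcap_{q\in\mathcal Q}U_{q,\,T|_{C_q}}\Bigr).
\tag{5}
$$

*Thus $P=\operatorname{conv}\{x^T:T\in\mathcal T\}$, and all extreme points of $P$ are integral.*

*(iii) If $\mathcal T\ne\varnothing$, then $\mathrm{OPT}_D$ is the optimal value of both JT-LP and JT-IP. For any optimal solution of JT-LP, taking the $\prec$-first configuration of positive weight in each cluster gives an optimal tree.*

The proof is in Electronic Companion EC.1.2. The following remark explains why the construction is unavailable to arguments that cover all junction trees.

**Remark 1 (Role of the ancestor order).** Consider two binary variables $u,w$ and the chain $\{u\}-\{u,w\}-\{w\}$. No ordering of the middle cluster makes both separators initial segments. Give each end cluster uniform weights, and let the middle weights be uniform on either $\{00,11\}$ or $\{01,10\}$. Both points satisfy (2) and (3). A rule that uses only $t$ and a cluster's own weights selects the same values of $u$ and $w$ in the end clusters for both points. For one of the two points, that pair has weight zero in the middle cluster. Hence no such rule always selects a consistent family of positive-weight configurations on a general junction tree.

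## 4 Conclusion

Integrality of the junction-tree formulation follows from one observation: its separators are initial segments of its clusters. Sorting therefore aligns the weights of neighboring clusters, and each point of the unit interval selects a feasible tree. The same construction gives the decomposition weights in closed form and recovers an optimal tree by a separate scan of each cluster.

# Electronic Companion

## EC.1 Proofs for the Interval Decomposition

### EC.1.1 Alignment of the intervals

**Proof of Proposition 1.** Fix $e=\{q,r\}\in E$. For $\sigma\in\Sigma_e$, let $\mu(\sigma)$ be the common value of the two sides of (3). Since $S_e$ consists of the common prefixes of $q$ and $r$, every word $\omega$ in $\Omega_q$ or $\Omega_r$ begins with $\omega|_{S_e}$. Lexicographic order therefore groups the words of each cluster by this restriction and lists the groups in increasing order of the restriction. The group of $\sigma$, possibly empty, has total weight $\mu(\sigma)$. Hence

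$$
\bigcup_{\omega\in\Omega_q:\ \omega|_{S_e}=\sigma}U_{q\omega}
\;=\;\Bigl[\ \sum_{\tau\prec\sigma}\mu(\tau),\ \sum_{\tau\preceq\sigma}\mu(\tau)\Bigr)
\;=\;\bigcup_{\omega\in\Omega_r:\ \omega|_{S_e}=\sigma}U_{r\omega},
$$

where $\tau$ ranges over $\Sigma_e$. Thus $\omega_q(t)|_{S_e}=\sigma$ if and only if $\omega_r(t)|_{S_e}=\sigma$. ∎

### EC.1.2 Convex hull and tree recovery

**Proof of Theorem 1.**

*Correspondence.* The clusters containing a position $v$ are consecutive in the chain: they are indexed by the strings beginning with $v$ if $v$ is internal, and there is exactly one if $v$ is terminal. A consistent family therefore gives each position a single action, so it consists of the restrictions of a unique assignment $T$. Conversely, the restrictions of any assignment agree on the separators. Every position lies in a cluster together with its prefixes, so an assignment belongs to $\mathcal T$ exactly when all its restrictions are admissible. This proves (i) and shows that $x^T\in P$ for all $T\in\mathcal T$.

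*Convex hull.* Let $x\in P$, and put $W_T=\bigcap_q U_{q,\,T|_{C_q}}$ for $T\in\mathcal T$. A point $t$ lies in $W_T$ exactly when $T|_{C_q}=\omega_q(t)$ for all $q$. By Proposition 1 and (i), each $t\in[0,1)$ has exactly one such tree. The sets $W_T$ therefore partition $[0,1)$, and those with $T|_{C_q}=\omega$ partition $U_{q\omega}$. Taking lengths gives

$$
\sum_{T\in\mathcal T}p_T=1,\qquad
\sum_{T\in\mathcal T:\ T|_{C_q}=\omega}p_T=x_{q\omega},
$$

which is (5). Since $P$ is convex and contains every $x^T$, it is the convex hull of these binary vectors, and its extreme points are among them. This proves (ii).

*Optimal value and recovery.* For $T\in\mathcal T$, each position $v$ occurs in $m_v$ clusters and each observation reaches one prediction, so

$$
c(x^T)=\sum_{q\in\mathcal Q}\sum_{v\in C_q}\frac{\ell_v(T)}{m_v}=\sum_v\ell_v(T)=J(T).
$$

By (5), every $x\in P$ satisfies $c(x)=\sum_Tp_TJ(T)\ge\mathrm{OPT}_D$. The binary vector of an optimal tree attains this bound, so both programs have value $\mathrm{OPT}_D$. If $x$ is optimal, equality forces $J(T)=\mathrm{OPT}_D$ whenever $p_T>0$. Consider the tree $T$ with $0\in W_T$. The set $W_T$ is a finite intersection of intervals $[0,b)$ with $b>0$, so $p_T>0$ and $T$ is optimal. By (4), its restriction $\omega_q(0)$ to each cluster is the first configuration of positive weight there. This proves (iii). ∎
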